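\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
\begin{minipage}{5.5in}
We prove that the $\O(N^2)$ Bj\"orck--Pereyra algorithm for Vandermonde systems is backward stable for every set of $N+1$ distinct complex nodes, provided that the nodes are put in Leja order and the divided differences are computed by forward substitution. In the standard rounding model, the columnwise backward error is at most $322(N+1)^2u$ for real nodes, and at most $u$ times a fixed polynomial in $N$, of unspecified degree, for complex nodes, whenever these bounds do not exceed $1/5$. Nothing is assumed about the spacing of the nodes or the condition number. The proof also shows that, in exact arithmetic, Gaussian elimination with partial pivoting has growth factor at most $23$ on every nonsingular real Vandermonde matrix, and polynomial growth on every complex one. With the usual table of divided differences in place of forward substitution, the algorithm remains stable for polynomially separated nodes in $[-1,1]$, but not for all nodes.
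\end{minipage}

\vspace{0.4in}
{\large\bf On the backward stability of fast Vandermonde solvers in Leja order}

\vspace{0.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\tableofcontents

\section{Introduction}

Let $z_0,\dots,z_N$ be distinct complex numbers, where $N\ge1$. The monomial coefficients of the polynomial of degree at most $N$ that takes the values $f_0,\dots,f_N$ at these nodes solve the Vandermonde system
\begin{equation}
Va=f,\qquad V_{in}=z_i^n,\quad 0\le i,n\le N.
\end{equation}
This system is usually exponentially ill-conditioned. Shen and Serkh \cite{ss} showed that the computed polynomial is nevertheless often an excellent approximation, because its accuracy is governed by the backward error. Their theory takes a backward stable solver as its starting point, and Householder QR provides one in $\O(N^3)$ operations. The two most familiar methods are on less secure ground. Gaussian elimination with partial pivoting, which is used in their experiments, has to be assumed to have a modest growth factor. The $\O(N^2)$ algorithm of Bj\"orck and Pereyra \cite{bp}, which computes the Newton form and then expands it in monomials, is noted there to have a stability proof only in special cases.

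The second difficulty is an old one. Higham's analyses \cite{h87,h90} give strong guarantees when the nodes are nonnegative and increasing, and show that the algorithm can be unstable otherwise. As a remedy, Higham \cite{h90} proposed to list the nodes in the order that partial pivoting would select, and Reichel \cite{reichel} reached the same rule from approximation theory. In this \emph{Leja order}, each node $z_k$ maximizes, over all of the nodes, the modulus of
\begin{equation}
\omega_k(z):=\prod_{l<k}(z-z_l).
\end{equation}
The rule has been in use since 1990, and it works well in experiments. Does it work for every set of nodes?

To see what is involved, observe that the algorithm computes the quotient of the interpolant by each $\omega_k$. A rounding error in this quotient is multiplied by $\omega_k(z_i)$ in the residual, while Cauchy's formula bounds the quotient in terms of $1/\omega_k(t)$, with $t$ on a contour around the nodes. Stability thus depends on the ratios $\omega_k(z_i)/\omega_k(t)$. For Leja points of a fixed continuum, such ratios can be compared with a Green's function. An arbitrary finite set has no Green's function, may cluster on many scales, and is used up as the ordering proceeds. The obvious bound for the ratios is exponential in $k$.

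We show that the ratios are in fact small. Throughout the paper,
\begin{equation}\label{eq:Gamma}
\Gamma:=\begin{cases}23&\text{if all of the nodes are real},\\ CN^p&\text{otherwise},\end{cases}
\end{equation}
where $C,p\ge1$ are absolute constants supplied by Theorem \ref{thm:rem}. There are two main consequences.
\begin{enumerate}
\item In exact arithmetic, the growth factor of Gaussian elimination with partial pivoting on $V$ is at most $\Gamma$ (Theorem \ref{thm:growth}).
\item Suppose that the nodes are put in Leja order in floating point arithmetic, and that the divided differences are computed by forward substitution. In the standard rounding model, with rounding unit $u$, the Bj\"orck--Pereyra algorithm returns the exact solution of $(V+\delta V)\hat a=f$, where
\begin{equation}
|\delta V_{in}|\le 14(N+1)^2\,\Gamma u\,\max_l|z_l|^n,
\end{equation}
provided that $14(N+1)^2\Gamma u\le1/5$. The same holds for the transposed system (Theorem \ref{thm:main}).
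\end{enumerate}
The second statement holds even when $V$ is numerically singular. The way in which the divided differences are computed matters. The usual table, built from consecutive nodes, is stable for Leja-ordered nodes in $[-1,1]$ with polynomial separation, but its errors can be amplified exponentially for other nodes (Section \ref{sec:table}). We do not estimate the exponent $p$, and the value that our proof would give is very large.

Our point of departure is a device of Andrievskii and Nazarov \cite{an}, who bounded the Lebesgue constants of real Leja points by reading the sequence backwards and averaging over chains of earlier points. We use it in the probabilistic form given by Pouchol \cite{pouchol}. Their estimates are confined to the real line and depend on the separation of the points. For real nodes, we prove an estimate at points $t$ off the interval which needs no separation, and which is sharp enough to give a bound independent of $N$. For complex nodes, we construct the chains from Brownian motion, stopped on short vertical slits placed slightly above the nodes and on their mirror images.

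Section \ref{sec:growth} contains these estimates and the bound for the growth factor. Section \ref{sec:stab} contains the rounding error analysis. In Section \ref{sec:app}, we apply the results to interpolation and quadrature, and in Section \ref{sec:dis}, we review related work and the questions that remain.

\section{Interpolation remainders in Leja order}\label{sec:growth}

In this section, we bound the remainders of interpolation at the first $k$ nodes. Lemma \ref{lem:chain} reduces the problem to the choice of a sequence of probability measures. We choose these measures for real nodes in Section \ref{sec:real}, and for complex nodes in Section \ref{sec:complex}. The resulting bounds are stated in Section \ref{sec:gepp}.

Since a computed ordering is only approximately a Leja order, we define
\begin{equation}
m_k:=\max_{0\le i\le N}|\omega_k(z_i)|,\qquad
\eta_k:=\prod_{l<k}\frac{m_l}{|\omega_l(z_l)|},\qquad \eta:=\eta_{N+1}.
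\end{equation}
The nodes are in Leja order exactly when $\eta=1$. The first node may be chosen freely.

\begin{definition}\label{def:strategy}
A \emph{strategy} for a sequence of distinct points $x_0,\dots,x_n$ is a sequence of probability measures $\mu_0,\dots,\mu_n$, where $\mu_0$ is the unit mass at $x_0$, and $\mu_i$ is obtained from $\mu_{i-1}$ by moving some of its mass (possibly none) to $x_i$. Its \emph{cost} at a point $t\notin\{x_1,\dots,x_n\}$ is the product of the \emph{factors}
\begin{equation}
\exp\int\log\frac{|x_i-y|}{|x_i-t|}\dd\mu_{i-1}(y),\qquad 1\le i\le n.
\end{equation}
We write $\cost(t;x_0,\dots,x_n)$ for the infimum of the cost over all strategies.
\end{definition}

The cost is unchanged when a similarity is applied to $t$ and to all of the points. Each factor is a geometric mean, and so is at most the corresponding arithmetic mean. The following lemma is the device of \cite{an,pouchol}, stated in the form that we need.

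\begin{lemma}\label{lem:chain}
If $0\le j\le k\le i\le N$ and $t\notin\{z_j,\dots,z_{k-1}\}$, then
\begin{equation}
|\omega_k(z_i)|\le\eta_k\,m_j\,\cost(t;z_i,z_{k-1},\dots,z_j)\prod_{l=j}^{k-1}|t-z_l|.
\end{equation}
\end{lemma}
\begin{proof}
Take any strategy for $z_i,z_{k-1},\dots,z_j$, and set $A_l:=\int\log|\omega_l|\dd\mu_{k-l}$ for $j\le l\le k$. For $l<k$, the measure $\mu_{k-l}$ arises from $\mu_{k-l-1}$ by moving mass to $z_l$. This lowers the integral of $\log|\omega_l|$ by at most $\log(m_l/|\omega_l(z_l)|)$. Since $\omega_{l+1}(y)=(y-z_l)\omega_l(y)$, we obtain
\[
A_{l+1}\le A_l+\log\frac{m_l}{|\omega_l(z_l)|}+\int\log|z_l-y|\dd\mu_{k-l-1}(y).
\]
Now sum over $j\le l<k$, and use $A_k=\log|\omega_k(z_i)|$ and $A_j\le\log m_j$.
\end{proof}

\subsection{Real nodes}\label{sec:real}

The next lemma applies in a region that reaches inside the unit disk near $\pm1$. This is what will make our final bound independent of $N$.

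\begin{lemma}\label{lem:real}
Let $\gamma:=\sqrt2-1$, and let $d(t)$ and $D(t)$ be the smaller and the larger of $|t-1|$ and $|t+1|$. Suppose that $d(t)>0$ and $D(t)+\gamma d(t)\ge2$. Then, for all distinct $x_0,\dots,x_n\in[-1,1]$,
\begin{equation}
\cost(t;x_0,\dots,x_n)\le 5\,|x_0-t|/d(t).
\end{equation}
\end{lemma}
\begin{proof}
By symmetry, assume that $d(t)=|t-1|$. Apply the map $x\mapsto(1-x)/d(t)$, and keep the same names for the images. The points now lie in $[0,L]$, where $L=2/d(t)$, and we have $|t|=1$ and $|t-L|\ge\max(1,L-\gamma)$. The last inequality gives $\Re t\le L/2$. When $L\ge\sqrt2$, it also gives $\Re t\le\gamma+\gamma/L\le1/\sqrt2$, because $1-\gamma^2=2\gamma$. Thus $\Re t\le1/\sqrt2$ in all cases. Together with the triangle inequality, this shows that
\begin{equation}\label{eq:phi}
\phi(s):=|s-t|\ge\max\bigl(1-s,\ s-\gamma,\ 1/\sqrt2\bigr),\qquad 0\le s\le L.
\end{equation}
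We must find a strategy of cost at most $5\phi(x_0)$. If all of the mass ever sits at a point $y\in[\gamma,1]$, we leave it there. Every later factor is then at most $1$, since $|s-y|\le\phi(s)$ by \eqref{eq:phi}.

Suppose next that all of the mass is at a point $y>1$, and let $s$ be the next point. If $s>y$, the factor is at most $1$, and we do nothing. Otherwise, we move all of the mass to $s$. The factor is at most $(y-\gamma)/\phi(s)\le\phi(y)/\phi(s)$ when $s\ge\gamma$, and at most
\[
\frac{y-s}{1-s}\le\frac{y-\gamma}{1-\gamma}\le\frac{\phi(y)}{1-\gamma}
\]
when $s<\gamma$. These bounds telescope. If the mass never enters $[0,\gamma)$, the cost is at most $\sqrt2\,\phi(x_0)$. Otherwise, the mass arrives at, or starts from, a point $y<\gamma$, and the product of the factors up to that time is at most $\phi(x_0)/(1-\gamma)$.

From that time on, we keep mass $1-\lambda$ at $y$ and mass $\lambda=\gamma/q$ at a point $q>1$, beginning with $q=\infty$ and $\lambda=0$. Let $s$ be the next point.
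\begin{itemize}
\item If $s>q$, the mean distance from $s$ is at most $s-\gamma\le\phi(s)$. The factor is at most $1$, and we do nothing.
\item If $s<\gamma$, the factor is at most $\sqrt2\,\gamma\lambda^{-\lambda}\le\sqrt2\,\gamma e^{1/e}<1$, since $|s-y|\le\gamma$ and $|s-q|\le\gamma/\lambda$. Again we do nothing.
\item If $\gamma\le s<q$, put $s':=\max(s,1)$ and $\lambda':=\gamma/s'\ge\lambda$. The mean distance from $s$ is at most $(1-2\lambda)s'+\gamma$, and $\phi(s)\ge s'-\gamma$. The factor is therefore at most
\[
\frac{1-2\lambda+\lambda'}{1-\lambda'}=2\,\frac{1-\lambda}{1-\lambda'}-1\le\Bigl(\frac{1-\lambda}{1-\lambda'}\Bigr)^2.
\]
If $s>1$, we replace $(q,\lambda)$ by $(s,\lambda')$, which only moves mass to $s$. If $s\le1$, we move all of the mass to $s$, where it stays.
\end{itemize}
These factors telescope to at most $(1-\gamma)^{-2}$. Finally, $(1-\gamma)^{-3}<5$.
\end{proof}

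\subsection{Complex nodes}\label{sec:complex}

Seen from a point $t$ outside the unit disk, the disk lies in a half-plane. We therefore take $t=0$ and consider points in $\Hp:=\{y\neq0:\Im y\ge0\}$.

Harmonic measure is a natural candidate for a strategy. If Brownian motion started at $0$ is stopped on a compact set, then enlarging the set only moves mass to the new part, and the mean of $\log|1-y/x|$ is at most zero for $x$ in the set. However, Brownian motion does not hit points, and thickening the points introduces errors which could accumulate over the $n$ steps. We create room for these errors by lifting each point with the map
\begin{equation}
T_\alpha y:=y+\ii\alpha|y|,
\end{equation}
and by including its mirror image. The lift preserves real parts, which is essential because there is no room to spare in the term of $\log|1-y/x|$ that is linear in $\Re y$. For $\Im\xi>0$, define
\begin{equation}\label{eq:w}
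w_\xi(\zeta):=\tfrac12\log\bigl|(1-\zeta/\xi)(1-\zeta/\bar\xi)\bigr|=-\Re(1/\xi)\Re\zeta+\O(|\zeta|^2).
\end{equation}
The following elementary inequality provides the room that we need.

\begin{lemma}\label{lem:point}
Let $a\in\Hp$, $|a|=1$, $h:=\Im a$ and $\xi:=T_\alpha a$. Consider the two cases
\begin{align*}
&\text{\rm(I)}&& h>0,\quad\alpha=0,&& v(\zeta):=\tfrac32w_\xi(\zeta)-\tfrac12\log|1-\zeta\Re a|;\\
&\text{\rm(II)}&& h\le2^{-10},\quad0<\alpha\le2^{-10},&& v(\zeta):=|\xi|^2w_\xi(\zeta).
\end{align*}
In either case, $\Phi(y):=v(T_\alpha y)-\log|1-y/a|$ is positive (possibly $+\infty$) on $\Hp\setminus\{a\}$. Moreover, there is a $c>0$ such that $\Phi(y)\ge c(|y|^2+h\Im y)$ for all $y\in\Hp$ near $0$.
\end{lemma}
\begin{proof}
Write $r:=|y|$ and $y_2:=\Im y$. In case (I), both assertions follow from the identity
\[
\Phi(y)=\frac14\log\frac{|y-\bar a|}{|y-a|}+\frac14\log\Bigl(1+\frac{h^2r^2+2hy_2}{|1-y\Re a|^2}\Bigr).
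\]

In case (II), let $\zeta:=T_\alpha y$, and put
\[
s:=\Im\xi=h+\alpha\le2^{-9},\qquad \sigma:=\Im\zeta=y_2+\alpha r,\qquad \beta:=s^2-h^2,\qquad b:=|\xi|^2=1+\beta.
\]
With $X:=|y-a|^2$ and $Q:=|\zeta-\xi||\zeta-\bar\xi|$, we have $\Phi(y)=\frac b2\log\bigl(Q/(bX^{1/b})\bigr)$.

Suppose first that $X\ge8s$, which includes all $y$ near $0$. A direct calculation gives
\[
Q^2=P^2-4s^2\sigma^2,\qquad P:=X+\beta+E,\qquad E:=\sigma^2-y_2^2+2hy_2\ge\alpha^2r^2+2hy_2.
\]
Since $\sigma^2-y_2^2\ge2\alpha y_2^2$, we have
\[
s\sigma^2=s(\sigma^2-y_2^2)+\alpha y_2^2+hy_2^2\le\max(1,r/2)\,E.
\]
We also have $4s\max(1,r/2)\le X/2$, because $X\ge(r-1)^2\ge r/2$ when $r\ge2$. Hence
\[
Q\ge P-4s^2\sigma^2/P\ge X+\beta+E/2.
\]
The weighted arithmetic-geometric mean inequality gives $bX^{1/b}\le X+\beta$. It follows that $\Phi(y)\ge\frac12\log\bigl(1+\frac{E}{2(X+\beta)}\bigr)$, which proves both assertions in this range.

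Suppose now that $0<X<8s$. Then $X\le1/64$ and $r\ge7/8$, so that $\min(s,\sigma)\ge\alpha/2$. Since $|r-1|\le\sqrt X$, the quantity $X':=|\zeta-\xi|^2$ satisfies $X'\ge X-2\alpha|y_2-h|\sqrt X$. Using $|y_2-h|\le\sqrt X$ and $|y_2-h|\le\max(s,\sigma)$ in turn, we find that $X'\ge\frac34X$ and $X'\ge X-4s\sigma\sqrt X$. Therefore
\[
Q^2=X'^2+4s\sigma X'\ge X^2+2X(X'-X)+3s\sigma X\ge X^2+2s\sigma X\ge X^2\Bigl(1+\frac\beta{2X}\Bigr),
\]
where the last step uses $\beta\le2\alpha s\le4s\sigma$. As $0<8\beta\le1$ and $(16X)^{-4}\ge4/X$, Bernoulli's inequality gives
\[
1+\frac\beta{2X}\ge\Bigl(1+\frac1{16X}\Bigr)^{8\beta}>(e/X)^{2\beta}.
\]
Thus $Q>X(e/X)^\beta\ge bX^{1/b}$, and $\Phi(y)>0$.
\end{proof}

We now replace each point $y\in\Hp$ by the pair of vertical slits
\begin{equation}
S(y):=\bigl\{\Re y\pm\ii(\Im y+s|y|):\alpha\le s\le\alpha+\epsilon\bigr\}.
\end{equation}
The next lemma shows that the inequality survives this thickening, and that the slits of one point $a$ can serve all of the points $x$ near $a$.

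\begin{lemma}\label{lem:barrier}
There are absolute constants $\alpha,\epsilon\in(0,1/4]$ with the following property. If $a,x\in\Hp$ and $|x-a|\le\epsilon|a|$, then there is a continuous function $v:\C\to(-\infty,\infty]$ which is bounded below, is superharmonic on $\C\setminus S(a)$, vanishes at $0$, and satisfies
\begin{equation}\label{eq:barrier}
v(\zeta)\ge\log|1-y/x|\qquad\text{for all }y\in\Hp\text{ and }\zeta\in S(y).
\end{equation}
\end{lemma}
\begin{proof}
By scaling, assume that $|a|=1$. Consider quadruples $(a,x,\alpha,\epsilon)$ with $a,x\in\Hp$, $|a|=1$, $\alpha,\epsilon>0$ and $|x-a|\le\epsilon$, and call such a quadruple \emph{good} if the function $v$ exists. We claim that, if
\[
(a_n,x_n,\alpha_n,\epsilon_n)\to(a,a,\alpha,0),
\]
where $(a,\alpha)$ falls under case (I) or (II) of Lemma \ref{lem:point}, then the quadruples are good for all large $n$. The lemma follows from this claim. Indeed, by case (I) and compactness, there is an $\alpha_0\in(0,2^{-10}]$ such that every quadruple with $\Im a\ge2^{-10}$ and $\alpha,\epsilon\le\alpha_0$ is good. Fix $\alpha=\alpha_0$. By case (II) and compactness, every quadruple with $\Im a\le2^{-10}$ is good once $\epsilon$ is small enough.

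To prove the claim, let $W_n$ and $c_n$ be the averages of $w_\xi$ and $\Re(1/\xi)$ as $\xi$ runs over the upper slit of $S(a_n)$, formed with the parameters $\alpha_n,\epsilon_n$. Define
\[
v_n(\zeta):=\begin{cases}\frac32W_n(\zeta)-\frac12\log|1-q_n\zeta|,\quad q_n:=3c_n-2\Re(1/x_n),&\text{in case (I)},\\[2pt] c_n^{-1}\Re(1/x_n)\,W_n(\zeta)&\text{in case (II)}.\end{cases}
\]
In case (I), $q_n\to\Re a\in(-1,1)$. In case (II), the coefficient of $W_n$ tends to $|T_\alpha a|^2\in(1,3/2)$. For large $n$, the function $v_n$ is continuous, is superharmonic off $S(a_n)$, vanishes at $0$, and tends to $+\infty$ at infinity. It is even in $\Im\zeta$, and by \eqref{eq:w} its linear part at $0$ is exactly $-\Re(1/x_n)\Re\zeta$. In the rest of the proof, $v$, $\Phi$, $h$ and $c$ are those of Lemma \ref{lem:point}.

Suppose that \eqref{eq:barrier} fails along a subsequence, at points $y_n$ and $\zeta_n=y_n+\ii s_n|y_n|$, where $\alpha_n\le s_n\le\alpha_n+\epsilon_n$. This means that
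\[
\Phi_n:=v_n(\zeta_n)-\log|1-y_n/x_n|<0.
\]
We may assume that $y_n\to y\in\Hp\cup\{0,\infty\}$. There are four possibilities.

\emph{The limit $y$ is not $0$, $a$ or $\infty$.} Since $T_\alpha$ is injective, $T_\alpha y$ is neither $T_\alpha a$ nor its conjugate. Hence $\Phi_n\to\Phi(y)>0$, a contradiction.

\emph{The limit is $0$.} On a fixed disk about $0$, the functions $v_n$ and $\log|1-\cdot/x_n|$ are harmonic, and converge uniformly to $v$ and $\log|1-\cdot/a|$. Also, $|\zeta_n-T_\alpha y_n|=o(|y_n|)$. Since $\Re\zeta_n=\Re y_n$, the terms linear in $\Re y_n$ cancel exactly, both in $\Phi_n$ and in $\Phi(y_n)$. Comparing Taylor expansions, we obtain
\[
\Phi_n=\Phi(y_n)+\Bigl(\frac{\Im x_n}{|x_n|^2}-h\Bigr)\Im y_n+o(|y_n|^2).
\]
The expression in parentheses is at least $-ch$ for large $n$. (When $h=0$, this holds because $x_n\in\Hp$.) Lemma \ref{lem:point} then gives $\Phi_n>0$ for large $n$, a contradiction.

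\emph{The limit is $a$.} Let $r_n:=\max(\epsilon_n,|y_n-a_n|)$, which tends to $0$. Then $\log|1-y_n/x_n|\le\log r_n+\O(1)$. As $\xi$ runs over the upper slit of $S(a_n)$, the average of $\log|\zeta_n-\xi|$ is at least $\log(\epsilon_n/2e)$, and $|\zeta_n-\xi|\ge\frac12|y_n-a_n|-3\epsilon_n$ throughout. The average is thus at least $\log r_n-\O(1)$. The distances $|\zeta_n-\bar\xi|$ are bounded below, because $h+\alpha>0$. Hence $W_n(\zeta_n)\ge\frac12\log r_n-\O(1)$, and $v_n(\zeta_n)\ge\frac34\log r_n-\O(1)$. It follows that $\Phi_n\to+\infty$, a contradiction.

\emph{The limit is $\infty$.} Note that $|\zeta_n|\ge|y_n|$. In case (II), $\Phi_n\to+\infty$, since the coefficient of $W_n$ has a limit greater than $1$. In case (I), $W_n(\zeta_n)=\log|\zeta_n|+o(1)$, so that
\[
\Phi_n\ge-\tfrac12\log\bigl(|q_n|+1/|\zeta_n|\bigr)+o(1).
\]
This is positive for large $n$, because $|\Re a|<1$. Either way, we reach a contradiction.
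\end{proof}

We can now construct the strategy. Its cost depends on the range of scales, but not on the number of points.

\begin{lemma}\label{lem:half}
There is an absolute constant $p_0$ such that, for all distinct $x_0,\dots,x_n\in\Hp$ with $1\le|x_i|\le R$,
\begin{equation}
\cost(0;x_0,\dots,x_n)\le(2R)^{p_0}.
\end{equation}
\end{lemma}
\begin{proof}
Take $\alpha$ and $\epsilon$ from Lemma \ref{lem:barrier}. Mark $x_0$, and then mark $x_i$ if $|x_i-a|>\epsilon|a|$ for every previously marked point $a$. The marked points in an annulus $r\le|a|<4r$ are $\epsilon r$-separated, so their number is at most an absolute constant $M$.

Let $K_i$ be the union of the sets $S(a)$ over the marked points among $x_0,\dots,x_i$. Let $B$ be a planar Brownian motion started at $0$, and let $\tau_i$ be the first time that it hits $K_i$, which is finite almost surely. Define $Y_i$ to be the earliest marked point $a$ for which $B_{\tau_i}\in S(a)$. On every path, $Y_0=x_0$ and $Y_i\in\{Y_{i-1},x_i\}$. The laws of the $Y_i$ therefore form a strategy, and the logarithm of its $i$th factor is
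\[
\ell_i:=\E\log|1-Y_{i-1}/x_i|.
\]

If $x_i$ is not marked, then $|x_i-a|\le\epsilon|a|$ for some earlier marked $a$. Let $v$ be the function that Lemma \ref{lem:barrier} provides for $a$ and $x_i$. It is bounded below, and is superharmonic off $K_{i-1}$. By \eqref{eq:barrier} and optional stopping,
\[
\ell_i\le\E\,v(B_{\tau_{i-1}})\le v(0)=0.
\]

There are at most $M(1+\log_4R)$ marked points, and for each of them
\begin{equation}\label{eq:marked}
\ell_i\le\log2+\int_{|x_i|}^R\mathbb{P}(|Y_{i-1}|>r)\,\frac{\mathrm{d}r}{r}.
\end{equation}
To bound this probability, note that $S(a)$ lies in the annulus $|a|\le|\zeta|\le\frac32|a|$ and contains a segment of length $\epsilon|a|$. Consequently, a Brownian motion started on the circle $|\zeta|=|a|/2$ hits $S(a)$ before the circle $|\zeta|=2|a|$ with probability at least an absolute constant $c_0\in(0,1)$. (Scale to $|a|=1$, and compare this probability with the Green potential, in the disk of radius $2$, of the uniform measure on the segment.)

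Suppose that $\nu$ of the marked points preceding $x_i$ have modulus less than $r$. They occupy at least $\nu/M$ of the annuli $4^{-l-1}r\le|a|<4^{-l}r$, $l\ge0$. Discarding $l=0$ and keeping one parity of $l$, we find at least $(\nu/M-1)/2$ of these points for which the annuli $|a|/2<|\zeta|<2|a|$ are disjoint and lie in $|\zeta|<r$. If $|Y_{i-1}|>r$, then $|B_{\tau_{i-1}}|>r$, so the path has crossed each of these annuli without hitting the corresponding slits. By the strong Markov property,
\[
\mathbb{P}(|Y_{i-1}|>r)\le(1-c_0)^{(\nu/M-1)/2}.
\]
For fixed $r$, different marked points $x_i$ with $|x_i|<r$ have different values of $\nu$. The sum of their probabilities is thus at most an absolute constant $C_0$. Summing \eqref{eq:marked}, we conclude that $\sum_i\ell_i\le M(1+\log_4R)\log2+C_0\log R$.
\end{proof}

\subsection{How much growth can partial pivoting produce?}\label{sec:gepp}

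Given a polynomial $g$, let $R_k[g]$ be $g$ minus its interpolant of degree less than $k$ at $z_0,\dots,z_{k-1}$, with $R_0[g]:=g$. Hermite's formula states that, for any contour enclosing the nodes,
\begin{equation}\label{eq:hermite}
R_k[g](z_i)=\frac{\omega_k(z_i)}{2\pi\ii}\oint\frac{g(t)}{\omega_k(t)(t-z_i)}\dd t.
\end{equation}
The following theorem is the central estimate of the paper.

\begin{theorem}\label{thm:rem}
There are absolute constants $C,p\ge1$ such that, with $\Gamma$ defined by \eqref{eq:Gamma}, the following holds for all distinct nodes in the closed unit disk. For $0\le j\le k\le N$ and $0\le i,n\le N$,
\begin{equation}
\bigl|R_k[z^n\omega_j](z_i)\bigr|\le\eta_k\,\Gamma\,m_j.
\end{equation}
\end{theorem}
\begin{proof}
The remainder vanishes when $i<k$, and it is either $0$ or $\omega_j(z_i)$ when $n=0$. We may therefore assume that $i\ge k$ and $n\ge1$. By \eqref{eq:hermite} and Lemma \ref{lem:chain}, it suffices to find a contour for which
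\begin{equation}\label{eq:contour}
\frac1{2\pi}\oint\frac{|t|^n\,\cost(t;z_i,z_{k-1},\dots,z_j)}{|t-z_i|}\,|\mathrm{d}t|\le\Gamma.
\end{equation}

For complex nodes, take the circle $|t|=1+1/N$. For each such $t$, a similarity sends $t$ to $0$ and the unit disk into $\{x\in\Hp:1\le|x|\le3N\}$. By Lemma \ref{lem:half}, the left-hand side of \eqref{eq:contour} is at most $2eN(6N)^{p_0}$. This determines $C$ and $p$.

For real nodes, let $\psi:=\arccos\gamma$ and $r:=2/(5n)<\gamma$. We use the contour that is symmetric in both axes and whose part in the first quadrant consists of
\begin{enumerate}
\item[(a)] the arc of $|t-1|=r$ from $1+r$ to $1-re^{-\ii\psi}$;
\item[(b)] the segment $t=1-se^{-\ii\psi}$, $r\le s\le2\gamma$, on which $|t|^2=1-s(2\gamma-s)$;
\item[(c)] the arc of the unit circle from the end of this segment to $\ii$.
\end{enumerate}
On (a) and (b), we have $D(t)\ge1+\Re t\ge2-\gamma d(t)$. On (c), we have $(D+\gamma d)^2\ge D^2+(2\gamma+\gamma^2)d^2=D^2+d^2=4$. Lemma \ref{lem:real} thus applies on the whole contour, and the integrand in \eqref{eq:contour} is at most $5|t|^n/d(t)$.

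The integral of $|t|^n/d(t)$ over (a) is at most $(\pi-\psi)e^{2/5}<2.99$. Using the standard bound $\int_x^\infty e^{-s}s^{-1}\dd s\le\log(1+1/x)$, the integral over (b) is at most
\[
\int_r^\infty e^{-n\gamma s/2}\,\frac{\mathrm{d}s}{s}+\int_\gamma^{2\gamma}\frac{\mathrm{d}s}{s}\le\log(1+5/\gamma)+\log2<3.28.
\]
The integral over (c) is at most $(\pi/2-2\arcsin\gamma)/(2\gamma)<0.87$. Hence the left-hand side of \eqref{eq:contour} is less than $\frac{4\cdot5}{2\pi}\cdot7.14<23$.
\end{proof}

The case $j=0$ describes Gaussian elimination.

\begin{theorem}\label{thm:growth}
Let $V$ be a Vandermonde matrix with arbitrary distinct complex nodes. If Gaussian elimination with partial pivoting is applied to $V$ in exact arithmetic, with ties broken in any way, then every entry that appears in column $n$ of a Schur complement has modulus at most $\Gamma\max_l|z_l|^n$. In particular, the growth factor is at most $23$ for real nodes, and at most $CN^p$ for complex nodes.
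\end{theorem}
\begin{proof}
Dividing the nodes by $\max_l|z_l|$ scales the columns and does not affect the choice of pivots, so we may assume that $\max_l|z_l|=1$. Number the rows in the order in which they are chosen. After $k$ steps, the entry in position $(i,n)$, for $i,n\ge k$, is $R_k[z^n](z_i)$. Since $R_k[z^k]=\omega_k$, the pivoting rule says that $\eta=1$. Now apply Theorem \ref{thm:rem} with $j=0$.
\end{proof}

\begin{remark}\label{rem:dft}
No constant bound is possible for complex nodes. For the $(N+1)$st roots of unity, the last pivot has modulus $|\omega_N(z_N)|=N+1$, whatever the ordering (see \cite{hh}).
\end{remark}

\section{Backward stability of the fast algorithm}\label{sec:stab}

In this section, we show that Theorem \ref{thm:rem} controls all of the rounding errors in the fast algorithm. The cases $j>0$ allow us to do this without neglecting higher order terms, and without any restriction on the condition number.

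We use the standard model, in which there is no overflow or underflow, and each operation returns its exact result multiplied by a \emph{rounding factor} $\sigma$ with $|\sigma-1|\le u$ and $|\sigma^{-1}-1|\le u$. For complex arithmetic, $u$ is a small multiple of the unit roundoff (see Sections 2.2 and 3.6 of \cite{hbook}). Reciprocals of rounding factors are rounding factors, and a product of $n$ of them differs from $1$ by at most $(1+u)^n-1$.

The Leja order is computed in $\O(N^2)$ operations by updating the products $|\omega_k(z_i)|$. Each computed product contains at most $3N$ rounding factors, so the computed order satisfies
\begin{equation}\label{eq:eta}
\eta\le(1+u)^{6N^2}\le2\qquad\text{when }9N^2u\le1.
\end{equation}
Once the nodes and the data have been permuted, the following two algorithms overwrite the right-hand side $c$ with the solution, in $\O(N^2)$ operations and $\O(N)$ storage.

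\medskip
\noindent\textbf{Algorithm 1} (for $Va=f$).
\begin{enumerate}
\item For $k=0,\dots,N-1$ and $i=k+1,\dots,N$, set $c_i\leftarrow(c_i-c_k)/(z_i-z_k)$.
\item For $k=N-1,\dots,0$ and $i=k,\dots,N-1$, set $c_i\leftarrow c_i-z_kc_{i+1}$.
\end{enumerate}
\noindent\textbf{Algorithm 2} (for $V^Tw=b$).
\begin{enumerate}
\item For $k=0,\dots,N-1$ and $i=N,\dots,k+1$, set $c_i\leftarrow c_i-z_kc_{i-1}$.
\item For $k=N-1,\dots,0$ and $i=k+1,\dots,N$, set $c_i\leftarrow c_i/(z_i-z_k)$ and then $c_k\leftarrow c_k-c_i$.
\end{enumerate}
Step 1 of Algorithm 1 is the classical forward substitution for the Newton coefficients, with the lower triangular matrix $L_{ik}:=\omega_k(z_i)$. Step 2 is the conversion to monomials of \cite{bp}. Algorithm 2 is the transpose of Algorithm 1. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $z_0,\dots,z_N$ be any distinct complex nodes, and suppose that
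\begin{equation}\label{eq:eps}
\varepsilon:=14(N+1)^2\,\Gamma u\le1/5.
\end{equation}
Suppose that the nodes are in the computed Leja order or, more generally, that $\eta\le2$. Then the outputs of Algorithms 1 and 2 satisfy
\begin{equation}
(V+\delta V)\hat a=f\qquad\text{and}\qquad(V+\delta V)^T\hat w=b,
\end{equation}
respectively, in each case for some matrix $\delta V$ with $|\delta V_{in}|\le\varepsilon\max_l|z_l|^n$. For real nodes, $\varepsilon=322(N+1)^2u$.
\end{theorem}
\begin{proof}
By \eqref{eq:eta} and \eqref{eq:eps}, we have $\eta\le2$ in either case. We first express both algorithms in a common form. Let $\tilde L$ denote any matrix obtained by multiplying each entry of $L$ by at most $3N$ rounding factors. Let $\tilde B_k$ denote any linear map which fixes the entries $c_i$ with $i<k$, and acts on the others by
\begin{equation}\label{eq:B}
c_i\mapsto\sigma_i(c_i-z_k\sigma_i'c_{i+1}),\qquad k\le i\le N.
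\end{equation}
Here $c_{N+1}:=0$, each $\sigma_i$ is a rounding factor, and each $\sigma_i'$ is a product of at most three. Define
\[
\tilde V:=\tilde L\,(\tilde B_0\tilde B_1\cdots\tilde B_{N-1})^{-1}.
\]

In Step 1 of Algorithm 1, the old value of $c_i$ equals $c_k$ plus $(z_i-z_k)$ times the new value times three rounding factors. Unwinding this relation shows that the computed Newton coefficients satisfy $\tilde Lc=f$. Step 2 applies maps of the form \eqref{eq:B}. Thus $\tilde V\hat a=f$.

In Step 1 of Algorithm 2, the $k$th pass is $c_i\mapsto\sigma_i(c_i-z_k\sigma_i''c_{i-1})$ for $i>k$. This is $\tilde B_k^T$, with $\sigma_k:=1$ and $\sigma_i':=\sigma_{i+1}\sigma_{i+1}''/\sigma_i$. Let $d$ be the input to Step 2. After the pass with index $k$, each $c_i$ with $i\ge k$ equals $\omega_k(z_i)\hat w_i$ times $2k$ rounding factors, and $d_k$ is the sum of these $c_i$, each multiplied by at most $N-k$ further factors. Thus $\tilde L^T\hat w=d$, and $\tilde V^T\hat w=b$.

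It remains to bound $\delta V:=\tilde V-V$. If the nodes are divided by $\rho:=\max_l|z_l|$ and the rounding factors are kept fixed, then column $n$ of both $V$ and $\tilde V$ is divided by $\rho^n$, and $\eta$ is unchanged. We may therefore assume that $\rho=1$. It is then enough to show that $\|(\tilde V-V)a\|_\infty\le\varepsilon\|a\|_1$ for every vector $a$.

Fix $a$, and let $c:=(\tilde B_0\cdots\tilde B_{N-1})^{-1}a$. Let $q_k$ be the polynomial whose coefficients are the entries $k,\dots,N$ of $\tilde B_k\cdots\tilde B_{N-1}c$, with $q_N:=c_N$ and $q_{N+1}:=0$. In particular, $q_0$ has the coefficient vector $a$. Writing $\|\cdot\|_1$ for the sum of the moduli of the coefficients, we see from \eqref{eq:B} that
\begin{equation}\label{eq:local}
q_k=c_k+(z-z_k)q_{k+1}+e_k,\qquad \|e_k\|_1\le u\|q_k\|_1+4u\|q_{k+1}\|_1,
\end{equation}
where $\deg e_k\le N-k$ and $e_N=0$. Therefore, for $0\le k\le N$,
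\begin{equation}\label{eq:unwind}
q_0=\sum_{j\le k}(c_j+e_j)\omega_j+\omega_{k+1}q_{k+1}.
\end{equation}
Dividing by $\omega_{k+1}$ and expanding at infinity, we obtain
\begin{equation}\label{eq:laurent}
q_0\,\frac{\omega_0}{\omega_{k+1}}-\sum_{j\le k}e_j\,\frac{\omega_j}{\omega_{k+1}}=q_{k+1}+\frac{c_k}{z}+\O(z^{-2}).
\end{equation}
For $j\le k$, the expansion of $\omega_j/\omega_{k+1}$ contains only negative powers. By \eqref{eq:hermite}, its coefficient of $z^{-n-1}$ is $R_k[z^n\omega_j](z_k)/\omega_k(z_k)$. By Theorem \ref{thm:rem}, this has modulus at most $\eta_{k+1}\Gamma m_j/m_k\le Gm_j/m_k$ for $0\le n\le N$, where $G:=2\Gamma$. Only these values of $n$ contribute to $q_{k+1}$ and $c_k$ in \eqref{eq:laurent}. Hence, with
\[
S:=\|a\|_1+\sum_jm_j\|e_j\|_1,
\]
we have
\begin{equation}\label{eq:ck}
m_k|c_k|\le GS,\qquad m_k\|q_{k+1}\|_1\le(N-k)GS.
\end{equation}
Since $m_k\le2m_{k-1}$ and $\|q_0\|_1\le S$, we also have $m_k\|q_k\|_1\le2(N-k+1)GS$. Substituting these bounds into \eqref{eq:local} and summing gives
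\begin{equation}\label{eq:boot}
\sum_km_k\|e_k\|_1\le3(N+1)^2GuS.
\end{equation}
By \eqref{eq:eps}, the right-hand side is at most $S/10$, so that $S\le\frac{10}9\|a\|_1$.

Finally, $\tilde Va=\tilde Lc$ and $(Va)_i=q_0(z_i)$. Taking $k=N$ in \eqref{eq:unwind}, we find that
\[
\bigl((\tilde V-V)a\bigr)_i=\sum_k(\tilde L_{ik}-L_{ik})c_k-\sum_ke_k(z_i)\omega_k(z_i).
\]
By \eqref{eq:eps}, $|\tilde L_{ik}-L_{ik}|\le3.1Nu\,m_k$. By \eqref{eq:ck} and \eqref{eq:boot}, the last expression has modulus at most $6.1(N+1)^2GuS\le\varepsilon\|a\|_1$.
\end{proof}

\subsection{Can the usual table of divided differences be used instead?}\label{sec:table}

The original algorithm of \cite{bp} replaces Step 1 of Algorithm 1 by the table
\begin{equation}\label{eq:table}
F_{jj}=f_j,\qquad F_{jk}=\frac{F_{j+1,k}-F_{j,k-1}}{z_k-z_j},\qquad c_k=F_{0k}.
\end{equation}
Its rounding errors have a simple description. For $j<k$, define a function $g_{jk}$ on the nodes by $g_{jk}(z_i):=0$ for $i<k$, and
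\begin{equation}
g_{jk}(z_i):=(z_k-z_j)\prod_{j<l<k}(z_i-z_l)\qquad\text{for }i\ge k.
\end{equation}
Its divided difference on $z_j,\dots,z_k$ is $1$. Its divided difference on any other $k-j+1$ consecutive nodes is $0$, since on those nodes it either vanishes or agrees with a polynomial of degree $k-j-1$. Let $\epsilon_{jk}$ be the error committed in the step that forms the computed entry $\hat F_{jk}$. By induction on $n$, the computed entries of order $n$ are the exact divided differences of $f+\sum_{k-j\le n}\epsilon_{jk}g_{jk}$. The remaining functions $g_{jk}$ vanish at $z_0,\dots,z_n$, so the computed Newton coefficients are exactly those of
\begin{equation}\label{eq:ftilde}
\tilde f:=f+\sum_{j<k}\epsilon_{jk}g_{jk}.
\end{equation}

To bound these terms, we use a weak form of the key lemma of \cite{an}, with the two-point strategy introduced there. A better exponent is obtained in \cite{pouchol}.

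\begin{lemma}\label{lem:two}
If $t,x_0,\dots,x_n\in[-1,1]$, the $x_i$ are distinct, and $|x_i-t|\ge\Delta>0$ for every $i$, then $\cost(t;x_0,\dots,x_n)\le16/\Delta^2$.
\end{lemma}
\begin{proof}
Translate $t$ to $0$. Let $s_\pm$ be the largest value of $\max(\pm1/x,0)$ among the points seen so far, and let $s:=s_++s_-$. Keep mass $s_\pm/s$ at $\pm1/s_\pm$. Since $s$ is nondecreasing, this is a strategy. If the next point $x$ is, say, positive, and it changes $s$ to $s'$, then its factor is at most
\[
\frac{|s_+-1/x|+s_-+1/x}{s}=2\,\frac{s'}{s}-1\le\Bigl(\frac{s'}{s}\Bigr)^2.
\]
These bounds telescope, and $1/2\le s\le2/\Delta$ throughout.
\end{proof}

The following theorem covers Chebyshev, Legendre and equispaced points, for which $1/\Delta=\O(N^2)$. We make no attempt to optimize the exponents.

\begin{theorem}\label{thm:table}
Suppose that the nodes lie in $[-1,1]$, are at distance at least $\Delta$ from one another, and are ordered so that $\eta\le2$. If $\theta:=2^{14}(N+1)^3\Delta^{-6}u\le1/4$, then Algorithm 1, with the table \eqref{eq:table} in place of Step 1, returns a vector $\hat a$ with
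\begin{equation}
\|V\hat a-f\|_\infty\le5\theta\|\hat a\|_1.
\end{equation}
Equivalently, $(V+\delta V)\hat a=f$ for some $\delta V$ with $|\delta V_{in}|\le5\theta$.
\end{theorem}
\begin{proof}
Let $K:=32/\Delta^2$. Apply Lemma \ref{lem:chain} at a node that maximizes $|\omega_k|$, with $t=z_i$. If that node is $t$ itself, the cost of staying there is $1$. Otherwise, Lemma \ref{lem:two} applies. In both cases,
\begin{equation}\label{eq:lower}
\prod_{j\le l<k}|z_i-z_l|\ge\frac{m_k}{Km_j}\qquad\text{for }j\le k\text{ and }i\notin[j,k).
\end{equation}
In particular, $|\omega_j(z_i)|\ge m_j/K$ for $i\ge j$. For $i\ge k>j$, it follows that
\[
|g_{jk}(z_i)|\le\frac2\Delta\,\frac{|\omega_k(z_i)|}{|\omega_j(z_i)|}\le\frac{2K}\Delta\,\frac{m_k}{m_j}.
\]
Next, let $j\le i\le k$. We have $\prod_{j\le l<i}|z_i-z_l|\ge m_i/(2m_j)$, because $\eta\le2$. We also have $\prod_{i<l\le k}|z_i-z_l|\ge\Delta m_k/(2Km_i)$, which is trivial for $i=k$, and otherwise follows from \eqref{eq:lower} and $m_{i+1}\le2m_i$. The explicit formula for a divided difference now gives, for any data $\varphi$,
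\[
\bigl|\varphi[z_j,\dots,z_k]\bigr|\le(N+1)\frac{4K}\Delta\,\frac{m_j}{m_k}\,\|\varphi\|_\infty.
\]
Let $\Sigma:=\sum_{j<k}|\epsilon_{jk}|\,\|g_{jk}\|_\infty$. Each $\hat F_{jk}$ is a divided difference of data of norm at most $\|\tilde f\|_\infty+\Sigma$, and $|\epsilon_{jk}|\le4u|\hat F_{jk}|$. Summing over the $N(N+1)/2$ entries gives $\Sigma\le\theta(\|\tilde f\|_\infty+\Sigma)$, so that $\Sigma\le2\theta\|\tilde f\|_\infty$.

Since $\Delta\le2$, we have $\varepsilon\le\frac23\theta<\frac15$. The proof of Theorem \ref{thm:main}, with $\tilde L=L$, then gives $\|V\hat a-\tilde f\|_\infty\le\varepsilon\|\hat a\|_1$. Thus $\|\tilde f\|_\infty\le2\|\hat a\|_1$, and $\|V\hat a-f\|_\infty\le\varepsilon\|\hat a\|_1+\Sigma\le5\theta\|\hat a\|_1$.
\end{proof}

Without a separation hypothesis, no polynomial bound holds for the table in the standard model.

\begin{example}
Let $N\ge3$, let $z_0=-1$, and take $z_1,\dots,z_{N-1}\in[1/2,1]$ so that $z_0,\dots,z_{N-1}$ are in Leja order. Choose $z_N\in(-1,-0.9]$ so close to $-1$ that the whole sequence is in Leja order. Let $f_i=z_i^{N-1}$, and suppose that the only rounding error is that $F_{0,N-1}=1$ is computed as $1+u$. By \eqref{eq:ftilde}, the residual at $z_N$ has modulus $u|g_{0,N-1}(z_N)|\ge1.4^{N-1}u$, while $\|\hat a\|_1\to1$ as $u\to0$. The ratio of the entrywise backward error to $u$ therefore has a limit of at least $1.4^{N-1}$.
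\end{example}

\section{Applications}\label{sec:app}

In this section, the nodes lie in the closed unit disk, and the hypotheses of Theorem \ref{thm:main} are in force.

\subsection{Interpolation in the monomial basis}

The error bound in Theorem 2.2 of \cite{ss} is conditional on the backward stability of the solver. The argument given there now applies to an $\O(N^2)$ algorithm.

\begin{corollary}
Let $\Omega$ be a compact subset of the closed unit disk that contains the nodes, and let $\Lambda_N$ be the Lebesgue constant of the nodes on $\Omega$. Let $P_N$ be the interpolant of a function $F\in C(\Omega)$, with coefficient vector $a$, and let $\hat P_N$ be the polynomial computed by Algorithm 1 from the data $f_i=F(z_i)$. Then
\begin{equation}
\|F-\hat P_N\|_{L^\infty(\Omega)}\le\|F-P_N\|_{L^\infty(\Omega)}+\varepsilon\Lambda_N\|\hat a\|_1.
\end{equation}
If, in addition, $(N+1)\varepsilon\|V^{-1}\|_2\le1/2$, then $\|\hat a\|_1\le2\|a\|_1$.
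\end{corollary}
\begin{proof}
The values of $P_N-\hat P_N$ at the nodes form the vector $\delta V\hat a$, whose entries have modulus at most $\varepsilon\|\hat a\|_1$. This proves the first assertion. The second follows from $\|a-\hat a\|_1=\|V^{-1}\delta V\hat a\|_1\le(N+1)\varepsilon\|V^{-1}\|_2\|\hat a\|_1$.
\end{proof}

\subsection{Quadrature weights from moments}

Quadrature rules for singular or oscillatory integrals are often constructed from known moments $b_n=I(z^n)$ of a linear functional $I$, by solving $V^Tw=b$ (see, for example, \cite{helsing}). Let $\hat w$ be the weights that Algorithm 2 computes from these moments. For every polynomial $P$ of degree at most $N$, with coefficient vector $a$, Theorem \ref{thm:main} gives
\begin{equation}
\Bigl|\sum_i\hat w_iP(z_i)-I(P)\Bigr|=|\hat w^T\delta Va|\le\varepsilon\|\hat w\|_1\|a\|_1.
\end{equation}
Thus a computed rule whose weights are of moderate size is accurate for all polynomials with moderate coefficients, even if the individual weights have no correct digits.

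\section{Discussion}\label{sec:dis}

Leja ordering was introduced into Vandermonde solvers as an imitation of partial pivoting, which itself carries only an exponential guarantee on general matrices. We have shown that this guarantee is far too pessimistic for Vandermonde matrices, and that the ordering, combined with forward substitution, makes the fast algorithm backward stable for all distinct nodes. To our knowledge, the earlier analyses of the algorithm \cite{h87,h90,hbook} give a priori stability only under conditions on the signs and the order of the nodes, and no polynomial bound for the growth factor on arbitrary Vandermonde matrices was known.

Several related results concern the Newton form alone. Reichel \cite{reichel} bounded its condition number at Leja points of a compact set, and Carnicer, Khiar and Pe\~na \cite{ckp} studied its conditioning under increasing and Leja orderings. The work of Andrievskii and Nazarov \cite{an} and Pouchol \cite{pouchol} is the closest to ours in method, and Lemmas \ref{lem:chain} and \ref{lem:two} are essentially theirs. The deformation of the contour in Theorem \ref{thm:rem} follows the proof that Ritt's resolvent condition implies power boundedness \cite{nz}.

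Other fast solvers proceed differently. The Parker--Traub algorithm \cite{go} is described as backward stable in \cite{ss}, but as far as we know, the evidence in \cite{go} is experimental. That algorithm forms $V^{-1}$, and multiplication by even a correctly rounded inverse can leave a residual of order $u\|V\|\|V^{-1}\|\|f\|$. One can also transform a structured matrix to Cauchy type and apply fast elimination, in which case the error bounds of \cite{sb} contain growth factors.

Three questions remain. First, we do not know the true order of growth for complex nodes. It is at least $N+1$ by Remark \ref{rem:dft}, and our argument gives no useful value of $p$. Second, Theorem \ref{thm:growth} concerns exact arithmetic. When $V$ is numerically singular, ordinary floating point elimination need not choose the Leja pivots, and we make no claim about its growth. Algorithms 1 and 2 avoid this difficulty because they work directly with the nodes. Third, the algorithms of \cite{h90} also handle confluent nodes and bases given by three-term recurrences, and it would be interesting to extend Theorem \ref{thm:main} to those cases.

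\end{document}
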